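\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\cA}{\mathsf{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}

\title{Short Proofs of Data Complexity Estimates \\ for Operator Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

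\begin{document}
\maketitle

\begin{abstract}
Operator learning seeks to recover a nonlinear map between function spaces from finitely many input/output pairs. Kovachki, Lanthaler and Mhaskar showed that the number of pairs needed for accuracy $\epsilon$ is at least exponential in a power of $1/\epsilon$ for $k$-times Fr\'echet differentiable operators, but only algebraic for operators that Fourier neural operators (FNOs) approximate at an algebraic rate $\gamma$. We give short, self-contained proofs of both halves of this result. The two lower bounds, uniform and Gaussian, each follow from one explicit formula built from products of cosines. They need no bump functions, mollification or finite-dimensional width estimates. The upper bound follows from a union bound over pairs of networks with rounded weights, and needs no concentration inequality. The shorter arguments also improve two exponents. For covariance eigenvalues $\lambda_j\gtrsim j^{-2\alpha}$, the Gaussian lower bound rises from $(\log n)^{-(\alpha+3)k}$ to $(\log n)^{-(\alpha+1)k}$, and the FNO convergence rate rises from $\gamma/(2\gamma+16)$ to $\gamma/(2\gamma+6)$.
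\end{abstract}

\section{Introduction}

Many problems in scientific computing call for repeated evaluation of a map between function spaces, such as the map from the coefficients of a partial differential equation to its solution. Operator learning replaces this map by a model fitted to examples; the Fourier neural operator (FNO) \cite{FNO} is a widely used model of this kind. Each example may cost a simulation or an experiment, so it matters how many are needed.

Much of the approximation theory of the subject concerns the number of parameters. Mhaskar and Hahm \cite{MH} found that nonlinear $n$-widths of classes of Lipschitz functionals decay only logarithmically. Lanthaler and Stuart \cite{LS} proved exponential lower bounds on the size of neural operators that approximate Fr\'echet differentiable operators.

The corresponding theory for the number of samples was developed by Kovachki, Lanthaler and Mhaskar \cite{KLM}. Their main result consists of three theorems. On the unit ball of $C^k$, the worst-case error from $n$ samples is at least a negative power of $\log n$, both uniformly over a compact set \cite[Thm.~2.10]{KLM} and in $L^p$ of a Gaussian measure \cite[Thm.~2.12]{KLM}. On FNO approximation spaces, which are modeled on those of \cite{GV}, the error decays algebraically \cite[Thm.~3.3]{KLM}.

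Later work treats Lipschitz operators under general linear measurements \cite{AGM}, noisy data \cite{AMP}, and limits on the rates attainable in neural operator approximation spaces \cite{GLT}. Surveys are given in \cite{BFN,SWZ}; the latter includes a superpolynomial form of the $C^k$ lower bound. For Lipschitz operators on Hilbert spaces, Liu \cite{Liu} has determined the sharp rates. His lower bound for fixed sample points uses the truncated distance to those points. That function is not differentiable, and the established way to reach $C^k$ from it, due to Hinrichs, Novak, Ullrich and Wo\'zniakowski \cite{HNUW}, combines volume estimates with repeated convolution.

The present paper proves all three theorems of \cite{KLM}, with equal or better exponents, by more direct arguments. Beyond calculus and elementary probability, we use only the Borsuk--Ulam theorem, once.

\paragraph{Lower bounds.}
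The proofs in \cite{KLM} first estimate widths in finite dimension. They use a partition of the cube, bump functions whose plateau is tuned to the dimension and, in the Gaussian case, a transport map. Encoders and decoders are then transferred to infinite dimension, and the dimension is optimized. We keep the idea of using about $\log n$ coordinates, but write down the hard functionals directly.
\begin{enumerate}
\item On a compact set, we interpolate at the vertices of one cube with the products $\prod_j\frac12(1\pm\cos x_j)$. The Borsuk--Ulam theorem then applies as in DeVore, Howard and Micchelli \cite{DHM}. A related trigonometric tensor product appears in the random-design lower bound of \cite{Liu}.
\item For a Gaussian measure, we let $S$ be the sum of the translates of $\prod_j\frac13(2+\cos x_j)$ to the sample points, and use the single function $(1-S)_+^{k+1}$. Every partial derivative of $S$ is bounded by $S$ itself, so the translates may overlap arbitrarily. The same mechanism underlies the familiar derivative bounds for the log-sum-exp smoothing of a maximum; see, e.g., \cite{Cha}.
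\end{enumerate}

\paragraph{Upper bounds.}
The proof in \cite{KLM} compares empirical and population risk uniformly. It applies Bernstein's inequality to a ratio of risks and extends the estimate from coverings of both the model class and the target class. For exact data this comparison is unnecessary: it suffices that the samples meet every large set on which two rounded networks disagree. This is the ``Occam's razor'' argument of Blumer, Ehrenfeucht, Haussler and Warmuth \cite{BEHW}, for which real-valued versions are given in \cite{ABIS,Nat}. To count rounded networks we use, as \cite{KLM} does, the Lipschitz dependence of an FNO on its parameters, which we obtain from a single recursion.

\subsection{Outline}
Section~\ref{sec:lower} proves the two lower bounds and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:round} counts the rounded networks. Appendix~\ref{app:erm}, which the three theorems do not need, shows that the least-squares decoder of \cite{KLM} also attains the improved rate.

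\section{Lower bounds on data complexity}
\label{sec:lower}

We first fix the definitions and record two elementary facts. Each lower bound then reduces to the choice of a function on $\R^N$, with $N$ proportional to $\log n$.

\subsection{Sampling widths and continuous widths}

Let $X$ be a normed space of real functionals and let $\U\subset X$. The worst-case error of an encoder $\cE:\U\to\R^n$ and a decoder $\cD:\R^n\to X$ is
\[
\sup_{\cG\in\U}\|\cG-\cD(\cE(\cG))\|_X .
\]
The \emph{continuous nonlinear $n$-width} $d_n(\U)_X$ is the infimum of this error over all decoders and all encoders that are continuous in the norm of $X$. The \emph{sampling $n$-width} $s_n(\U)_X$ is the infimum over all decoders and all encoders of the form $\cE(\cG)=(\cG(u_1),\dots,\cG(u_n))$. By the triangle inequality,
\begin{equation}
\label{eq:fool}
\pm\cG\in\U,\quad \cE(\cG)=\cE(-\cG)
\quad\Longrightarrow\quad
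\text{every decoder has worst-case error at least }\|\cG\|_X .
\end{equation}

\subsection{A class of $C^k$ functionals}

Let $\cX$ be a separable Banach space and $k\in\N$. The unit ball $\cU(C^k(\cX))$ consists of the $k$-times continuously Fr\'echet differentiable $\cG:\cX\to\R$ with $\|d^\ell\cG(u)\|\le1$ for all $u\in\cX$ and $0\le\ell\le k$. For compact $\cK\subset\cX$, the restrictions of these functionals to $\cK$ form $\cU(C^k(\cK))$.

In both settings below, the hypothesis provides constants $\alpha,c,M>0$ and, for each $N\in\N$, functionals $\phi_1^*,\dots,\phi_N^*\in\cX^*$ of norm at most $M$. Given these, we set
\[
\xi(u):=\pi c^{-1}N^{\alpha}\big(\phi_1^*(u),\dots,\phi_N^*(u)\big)\in\R^N,
\qquad
\rho_N:=(1+\pi M/c)^{-k}N^{-(\alpha+1)k}.
\]
For $f\in C^k(\R^N)$ we then have
\begin{equation}
\label{eq:chain}
|\partial^\nu f|\le1\ \text{ for all }|\nu|\le k
\quad\Longrightarrow\quad
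\pm\rho_N\,f\circ\xi\in\cU(C^k(\cX)).
\end{equation}
Indeed, for unit vectors $v_1,\dots,v_\ell$, the derivative $d^\ell(f\circ\xi)(u)[v_1,\dots,v_\ell]$ is the sum of the $N^\ell$ terms $\partial_{j_1}\cdots\partial_{j_\ell}f(\xi(u))\,\xi_{j_1}(v_1)\cdots\xi_{j_\ell}(v_\ell)$, each of modulus at most $(\pi Mc^{-1}N^\alpha)^\ell$.

\subsection{Sample complexity on compact sets}

As in \cite{LS,KLM}, a set $\cK\subset\cX$ \emph{contains $\alpha$-hypercubes of arbitrary dimension} if there are $c,M>0$ with the following property. For every $N$ there exist $\phi_1,\dots,\phi_N\in\cX$ of norm at most $1$ and $\phi_1^*,\dots,\phi_N^*\in\cX^*$ of norm at most $M$, such that $\phi_i^*(\phi_j)=\delta_{ij}$ and
\[
u_y:=cN^{-\alpha}\sum_{j=1}^N y_j\phi_j\in\cK\qquad\text{for all }y\in[0,1]^N .
\]
The following is \cite[Thm.~2.10]{KLM}.

\begin{theorem}
\label{thm:uniform}
Let the compact set $\cK\subset\cX$ contain $\alpha$-hypercubes of arbitrary dimension, and let $\U=\cU(C^k(\cK))$. There is $R=R(k,\alpha,c,M)>0$ such that, for all $n\ge2$,
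\[
s_n(\U)_{C(\cK)}\ge d_n(\U)_{C(\cK)}\ge R\,(\log n)^{-(\alpha+1)k}.
\]
\end{theorem}

We use the Borsuk--Ulam theorem \cite{Bor} in this form: a continuous map into $\R^n$ from the unit sphere of a real normed space of finite dimension greater than $n$ takes the same value at some pair of points $a$, $-a$.

\begin{proof}
Point evaluations are continuous on $C(\cK)$, so $s_n\ge d_n$. Let $N=\lfloor\log_2n\rfloor+1$, so that $2^N>n$ and $N\le3\log n$. For $y\in\{0,1\}^N$ define
\[
P_y(x):=\prod_{j=1}^N p_{y_j}(x_j),
\qquad
p_0(t):=\frac{1+\cos t}2,\quad p_1(t):=\frac{1-\cos t}2 .
\]
Since $|p_0^{(r)}|+|p_1^{(r)}|\le1$ for every $r\ge0$, each multi-index $\nu$ satisfies
\[
\sum_{y\in\{0,1\}^N}|\partial^\nu P_y(x)|
=\prod_{j=1}^N\Big(|p_0^{(\nu_j)}(x_j)|+|p_1^{(\nu_j)}(x_j)|\Big)\le1 .
\]
By \eqref{eq:chain}, $\cG_a:=\rho_N\sum_y a_y\,P_y\circ\xi$ therefore lies in $\U$ for every $a\in\R^{2^N}$ with $|a|_\infty=1$. At a vertex $z\in\{0,1\}^N$ we have $\xi(u_z)=\pi z$ and $P_y(\pi z)=\delta_{yz}$. Hence $\cG_a(u_z)=\rho_Na_z$, and $\|\cG_a\|_{C(\cK)}\ge\rho_N$.

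Let $\cE$ be a continuous encoder. The Borsuk--Ulam theorem, applied to $a\mapsto\cE(\cG_a)$ on $\{|a|_\infty=1\}$, gives an $a$ with $\cE(\cG_a)=\cE(\cG_{-a})=\cE(-\cG_a)$. By \eqref{eq:fool}, $d_n(\U)_{C(\cK)}\ge\rho_N$, which proves the claim.
\end{proof}

\subsection{Sample complexity in expectation}

Now let $\mu$ be a Gaussian measure on $\cX$. We say that its covariance spectrum \emph{decays no faster than $j^{-2\alpha}$} if there are $c,M>0$ such that, for every $N$, some $\phi_1^*,\dots,\phi_N^*\in\cX^*$ of norm at most $M$ satisfy
\begin{equation}
\label{eq:cov}
\operatorname{Cov}_{u\sim\mu}\big(\phi_1^*(u),\dots,\phi_N^*(u)\big)\succeq c^2N^{-2\alpha}I_N .
\end{equation}

\begin{remark}
Condition \eqref{eq:cov} is the form in which the eigenvalue hypothesis enters \cite[App.~D]{KLM}, where the $\phi_j^*$ come from a bounded bi-orthogonal system. It holds whenever $\cX$ is, or embeds continuously in, a Hilbert space in which the covariance operator has eigenvalues $\lambda_j\ge c^2j^{-2\alpha}$: take inner products with the first $N$ orthonormal eigenvectors. The main text of \cite{KLM} assumes $\lambda_j\gtrsim j^{-\alpha}$, while its appendix assumes $\lambda_j\asymp j^{-2\alpha}$ (see also \cite{BFN}). Both imply $\lambda_j\gtrsim j^{-2\alpha}$, so both are covered.
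\end{remark}

\begin{theorem}
\label{thm:gauss}
Let $\mu$ be a Gaussian measure on $\cX$ whose covariance spectrum decays no faster than $j^{-2\alpha}$, and let $\U=\cU(C^k(\cX))$. There is $R=R(k,\alpha,c,M)>0$ such that, for all $n\ge2$ and $1\le p<\infty$,
\[
s_n(\U)_{L^p_\mu(\cX)}\ge R\,(\log n)^{-(\alpha+1)k}.
\]
\end{theorem}

This implies \cite[Thm.~2.12]{KLM}, where the exponent is $(\alpha+3)k$.

\begin{proof}
Let $u_1,\dots,u_n\in\cX$ be the sample points, and let $N=\lceil4\log(2n)\rceil\le10\log n$. With $g(t):=(2+\cos t)/3$ and $h(t):=\max(1-t,0)^{k+1}$, define on $\R^N$
\[
S(x):=\sum_{i=1}^n\prod_{j=1}^N g\big(x_j-\xi_j(u_i)\big),
\qquad
f(x):=h(S(x)).
\]
All summands of $S$ are positive and the $i$-th equals $1$ at $\xi(u_i)$. Thus $f(\xi(u_i))=0$ for every $i$.

\emph{The derivatives of $f$ are bounded.} For $r\ge1$ we have $|g^{(r)}|\le\frac13\le g$, and hence
\[
|\partial^\nu S|\le S\qquad\text{for every multi-index }\nu .
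\]
The function $h$ is $C^k$. By the chain and product rules, a partial derivative of $f$ of order $\ell\le k$ is a sum of at most $\ell!$ terms, each the product of some $h^{(r)}(S)$, $r\le\ell$, with $r$ partial derivatives of $S$. Such a term vanishes where $S\ge1$, and has modulus at most $(k+1)!\,S^r\le(k+1)!$ where $S<1$. So $|\partial^\nu f|\le b_k:=k!\,(k+1)!$ for $|\nu|\le k$.

\emph{The mean of $f$ is large.} Let $u\sim\mu$. By \eqref{eq:cov}, the Gaussian vector $\xi(u)$ has covariance at least $\pi^2I_N$. It is therefore distributed as $\pi Z+Y$, with $Z$ standard Gaussian in $\R^N$ and $Y$ independent of $Z$. For every $t\in\R$,
\[
\E\,g(\pi Z_j+t)=\frac{2+e^{-\pi^2/2}\cos t}{3}\le\frac34 .
\]
Conditioning on $Y$ gives $\E\,S(\xi(u))\le n(3/4)^N\le ne^{-N/4}\le\frac12$. Since $h$ is convex and non-increasing, Jensen's inequality yields $\E f(\xi(u))\ge h(\frac12)=2^{-k-1}$.

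Put $\cG:=b_k^{-1}\rho_N\,f\circ\xi$. By \eqref{eq:chain}, $\pm\cG\in\U$, and both vanish at all sample points. By \eqref{eq:fool}, every decoder has worst-case error at least
\[
\|\cG\|_{L^p_\mu}\ge\E\,\cG(u)\ge2^{-k-1}b_k^{-1}\rho_N. \qedhere
\]
\end{proof}

\section{Upper bounds on data complexity}
\label{sec:upper}

By the previous section, finite smoothness alone gives no algebraic rate in $n$. We now show that an algebraic rate of approximation by FNOs does.

\paragraph{Setting.}
Let $D=[0,1]^d$, let $\cK\subset L^2(D)$ be compact, and let $\mu$ be any probability measure supported in $\cK$. We write $\|\cdot\|$ for the $L^2(D)$-norm of scalar or vector-valued functions. For continuous $\cG:\cK\to L^2(D)$ we set
\[
\|\cG\|_\infty:=\sup_{u\in\cK}\|\cG(u)\|,
\qquad
\|\cG\|_{L^p_\mu}:=\big(\E_{u\sim\mu}\|\cG(u)\|^p\big)^{1/p}.
\]
A Lipschitz activation $\sigma:\R\to\R$ is fixed throughout, and we do not display the dependence of constants on it.

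\subsection{The FNO and its approximation spaces}

An FNO of depth $L$, channel width $d_c$ and Fourier cut-off $\kappa$ is a composition $\Psi_\theta=Q\circ\cL_L\circ\dots\circ\cL_1\circ P$. The layers $P$ and $Q$ multiply pointwise by matrices, passing to and from $d_c$ channels. As in \cite{KLM}, inputs and outputs have at most $d_c$ components. Each hidden layer has the form
\[
\cL_\ell(v)(x)=\sigma\Big(Wv(x)+\operatorname{Re}\sum_{\omega\in\Z^d,\ |\omega|_\infty<\kappa}\big(\widehat P_\omega\widehat v(\omega)+\widehat b_\omega\big)e^{2\pi i\omega\cdot x}\Big),
\]
with its own $W\in\R^{d_c\times d_c}$, $\widehat P_\omega\in\C^{d_c\times d_c}$ and $\widehat b_\omega\in\C^{d_c}$. Here $\widehat v(\omega)$ are the Fourier coefficients of $v$, and $\sigma$ acts componentwise. The vector $\theta$ lists the real and imaginary parts of all tunable entries.

Let $\Sigma_m$ be the set of FNOs with $\kappa^d,d_c,L\le m$ and $|\theta|_\infty\le e^m$. For $\gamma>0$, the unit ball $\cU(\cA^\gamma)$ of the approximation space of \cite{KLM} consists of the continuous $\cG:\cK\to L^2(D)$ with
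\begin{equation}
\label{eq:ball}
\|\cG\|_\infty+\sup_{m\in\N}\Big\{m^\gamma\inf_{\Psi\in\Sigma_m}\|\cG-\Psi\|_\infty\Big\}\le1 .
\end{equation}

\subsection{An algebraic bound for FNO}

\begin{theorem}
\label{thm:fno}
There is $C=C(d,\cK,\gamma)>0$ such that the following holds. Let $n\in\N$, $1\le p<\infty$ and $m=\lceil n^{1/(p\gamma+6)}\rceil$. Then there are points $u_1,\dots,u_n\in\cK$ and a decoder $\cD_n:[L^2(D)]^n\to\Sigma_m$ with
\[
\sup_{\cG\in\cU(\cA^\gamma)}\big\|\cG-\cD_n\big(\cG(u_1),\dots,\cG(u_n)\big)\big\|_{L^p_\mu}\le C\,n^{-\frac{\gamma}{p\gamma+6}} .
\]
Independent samples from $\mu$ are suitable points with probability at least $1-e^{-m^6}$.
\end{theorem}

\begin{remark}
For $p=2$ the exponent is $\frac1{2(1+\lambda)}$ with $\lambda=3/\gamma$. This implies \cite[Thm.~3.3]{KLM}, where $\lambda=8/\gamma$, both as displayed there (for the squared error) and as proved there (for the error itself). As $\gamma\to\infty$ our exponent tends to $1/p$, the barrier found in \cite{GLT} for closely related spaces.
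\end{remark}

\subsection{Proof of Theorem~\ref{thm:fno}}

The architecture enters only through the following count, which we prove in Appendix~\ref{app:round} by rounding the parameters.

\begin{proposition}
\label{prop:round}
There is $C_0=C_0(d,\cK,\gamma)>0$ such that each $\Sigma_m$ has a subset $\cF_m$ with at most $\exp(C_0m^6)$ elements and $\min_{\Phi\in\cF_m}\|\Psi-\Phi\|_\infty\le\frac12m^{-\gamma}$ for all $\Psi\in\Sigma_m$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:fno}]
Set
\[
\epsilon:=2m^{-\gamma},\qquad
\delta:=(2C_0+1)\,m^6/n,\qquad
\cF:=\{\Phi\in\cF_m:\|\Phi\|_\infty\le3\}.
\]
By \eqref{eq:ball} and Proposition~\ref{prop:round}, for each $\cG\in\cU(\cA^\gamma)$ there is $\Phi_\cG\in\cF_m$ with $\|\cG-\Phi_\cG\|_\infty\le\epsilon$. Since $\|\cG\|_\infty\le1$ and $\epsilon\le2$, we have $\Phi_\cG\in\cF$.

\emph{The points.} For $\Phi,\Phi'\in\cF$ consider the disagreement set
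\[
A(\Phi,\Phi'):=\{u\in\cK:\|\Phi(u)-\Phi'(u)\|>2\epsilon\}.
\]
Draw $u_1,\dots,u_n$ independently from $\mu$. A set of measure greater than $\delta$ contains none of them with probability at most $e^{-n\delta}$. Hence, except with probability at most $|\cF|^2e^{-n\delta}\le e^{-m^6}<1$, every disagreement set of measure greater than $\delta$ contains a sample point. Fix such points.

\emph{The decoder.} Order $\cF$ arbitrarily. Let $\cD_n(y_1,\dots,y_n)$ be the first $\Phi\in\cF$ with $\|\Phi(u_i)-y_i\|\le\epsilon$ for all $i$, or the zero FNO if there is none.

\emph{The error.} Let $\cG\in\cU(\cA^\gamma)$ and $y_i=\cG(u_i)$. As $\Phi_\cG$ fits these data within $\epsilon$, the decoder returns some $\Phi\in\cF$ that does too. Then $A:=A(\Phi,\Phi_\cG)$ contains no sample point, so $\mu(A)\le\delta$. The error $\|\cG(u)-\Phi(u)\|$ is at most $3\epsilon$ off $A$ and at most $4$ on $A$. Therefore
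\[
\|\cG-\Phi\|_{L^p_\mu}\le3\epsilon+4\delta^{1/p}.
\]
Finally, $t:=n^{1/(p\gamma+6)}$ satisfies $t\le m\le2t$, so
\begin{equation}
\label{eq:balance}
\epsilon\le2t^{-\gamma},\qquad \delta^{1/p}\le64(2C_0+1)\,t^{-\gamma}.
\end{equation}
This gives the stated bound.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We have reproved the three data complexity theorems of \cite{KLM}. The uniform lower bound comes from interpolation at the vertices of a cube. The Gaussian lower bound comes from a kernel that dominates its own derivatives. The upper bound comes from the fact that random points meet all large sets in a finite family.

The finite-dimensional Sobolev width estimates of \cite{KLM} are not needed on this route, and we have not reproved them. We also make no claim that our exponents are optimal. For Lipschitz functionals on a Hilbert space with $\lambda_j\asymp j^{-2\alpha}$, for instance, the sharp $L^2_\mu$ rate for fixed sample points is $(\log n)^{-(\alpha-1/2)}$ \cite{Liu}.

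\appendix

\section{Rounding the parameters of an FNO}
\label{app:round}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
At most $m^3$ architectures $(\kappa,d_c,L)$ occur in $\Sigma_m$. Fix one. Its number $q$ of real parameters satisfies
\[
q\le2d_c^2+L\big(d_c^2+2(2\kappa)^d(d_c^2+d_c)\big)\le2^{d+3}m^4 .
\]
Each of its $L+2$ layers, including $P$ and $Q$, has the form $v\mapsto\tau(T_\theta v+b_\theta)$. Here $\tau$ is $\sigma$ or the identity, and the linear operator $T_\theta$ and the function $b_\theta$ depend linearly on $\theta$. Each real parameter multiplies an operator or a function of norm at most $1$, so $\|T_\theta\|_{L^2\to L^2}\le q|\theta|_\infty$ and $\|b_\theta\|\le q|\theta|_\infty$.

Let $\theta,\theta'\in[-e^m,e^m]^q$ with $|\theta-\theta'|_\infty\le\eta$. Denote by $v_\ell$, $v_\ell'$ the states of the two networks after $\ell$ layers, starting from $v_0=v_0'=u\in\cK$. Put $s:=\max(1,\operatorname{Lip}(\sigma),|\sigma(0)|)$ and $\Lambda:=sqe^m$. Since $\tau$ is $s$-Lipschitz and $1+\|\tau(0)\|\le1+s\sqrt m\le\Lambda$,
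\[
1+\|v_{\ell+1}\|\le2\Lambda(1+\|v_\ell\|),
\qquad
\|v_{\ell+1}-v'_{\ell+1}\|\le\Lambda\|v_\ell-v'_\ell\|+\Lambda\eta(1+\|v_\ell\|).
\]
Thus $E_\ell:=\|v_\ell-v'_\ell\|+\eta(1+\|v_\ell\|)$ satisfies $E_{\ell+1}\le3\Lambda E_\ell$. As $E_0=\eta(1+\|u\|)$, we get
\begin{equation}
\label{eq:lip}
\|\Psi_\theta-\Psi_{\theta'}\|_\infty\le(3\Lambda)^{m+2}\Big(1+\max_{u\in\cK}\|u\|\Big)\eta\le e^{C_1m^2}\eta,
\qquad C_1=C_1(d,\cK).
\end{equation}
Take $\eta=\frac12m^{-\gamma}e^{-C_1m^2}$, and round every parameter towards zero to a multiple of $\eta$. The rounded network stays in $\Sigma_m$ and, by \eqref{eq:lip}, is within $\frac12m^{-\gamma}$ of the original. Each rounded parameter takes at most $1+2e^m/\eta\le e^{C_2m^2}$ values, with $C_2=C_2(d,\cK,\gamma)$. The set $\cF_m$ of all rounded networks therefore has at most $m^3\exp(2^{d+3}C_2m^6)\le\exp(C_0m^6)$ elements.
\end{proof}

\section{The least-squares decoder}
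\label{app:erm}

The statement of \cite[Thm.~3.3]{KLM} leaves the decoder free, but its proof uses empirical risk minimization. That decoder returns a minimizer $\Psi_\cG$ of
\[
\|\Psi-\cG\|_n^2:=\frac1n\sum_{i=1}^n\|\Psi(u_i)-\cG(u_i)\|^2
\quad\text{over}\quad
\Sigma_m':=\{\Psi\in\Sigma_m:\|\Psi\|_\infty\le2\}.
\]
Minimizers exist because, by \eqref{eq:lip}, $\Sigma_m$ and $\Sigma_m'$ are compact in $\|\cdot\|_\infty$. To cover this decoder, we replace the probability of missing a set by the standard exponential moment bound for a lower tail.

\begin{proposition}
For $p=2$, Theorem~\ref{thm:fno} also holds with the decoder $\Psi_\cG$.
\end{proposition}

\begin{proof}
Keep $\epsilon$, $\delta$, $\cF$ and $\Phi_\cG$ from the proof of Theorem~\ref{thm:fno}, and draw $u_1,\dots,u_n$ independently from $\mu$. For $\Phi,\Phi'\in\cF$ let $Y(u):=\|\Phi(u)-\Phi'(u)\|^2/36\in[0,1]$. Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\E e^{-Y}\le e^{-\E Y/2}$. Hence $\exp\big(\frac n2\E Y-\sum_iY(u_i)\big)$ has mean at most $1$, and it exceeds $e^{n\delta}$ with probability at most $e^{-n\delta}$. By the same union bound as before, with probability at least $1-e^{-m^6}$,
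\[
\|\Phi-\Phi'\|_{L^2_\mu}^2\le2\|\Phi-\Phi'\|_n^2+72\delta
\qquad\text{for all }\Phi,\Phi'\in\cF .
\]
Let $\cG\in\cU(\cA^\gamma)$. A best uniform approximation to $\cG$ from $\Sigma_m$ has error at most $m^{-\gamma}\le1$, so it lies in $\Sigma'_m$. Thus $\|\Psi_\cG-\cG\|_n\le\epsilon$. Choose $\Phi\in\cF_m$ with $\|\Psi_\cG-\Phi\|_\infty\le\frac12m^{-\gamma}$. Then $\Phi\in\cF$ and $\|\Phi-\Phi_\cG\|_n\le3\epsilon$, so
\[
\|\Psi_\cG-\cG\|_{L^2_\mu}\le2\epsilon+\|\Phi-\Phi_\cG\|_{L^2_\mu}\le2\epsilon+(18\epsilon^2+72\delta)^{1/2}.
\]
The claim follows from \eqref{eq:balance}.
\end{proof}

\end{document}
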